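# Limits of approximation for the 2-level and k-level maximum facility location problem under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far Bumb's guarantee of 0.47 for the maximization version of two level uncapacitated facility location can be raised. Under the Unique Games Conjecture, reaching 0.8101 is NP-hard, whereas 0.828 is achievable for one level. For every fixed number $k\ge2$ of levels we then settle the instances whose optimum is at least a $1-\varepsilon$ fraction of the total weight. As $\varepsilon\to0$, a randomized algorithm obtains the fraction

$$1-(1+o(1))\left(\frac{\varepsilon\ln(1/\varepsilon)}{k(k+1)}\right)^{1/k},$$

and under the same conjecture it is NP-hard to improve the leading constant. Finally, again under the conjecture, the approximation threshold on general $k$-level instances is a computable constant.

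**Key words:** hardness of approximation, semidefinite programming, randomized rounding, facility location

**AMS Subject Classifications:** 68W25, 68Q17, 90B80

## 1 Introduction

An instance of the $k$-level uncapacitated facility location problem ($k$-level UFLP) has a set $F$ of facilities, partitioned into $k$ levels, and a set $D$ of clients. A *route* consists of one facility from each level. Opening facility $i$ costs $f_i\ge0$, and serving client $d$ along a route $P$ of open facilities earns $c_{Pd}$. A set $S\subseteq F$ is feasible if it meets every level. The maximization version asks for

$$C^*=\max_{S\text{ feasible}}C(S),\qquad C(S)=\sum_{d\in D}\max_{P\subseteq S}c_{Pd}-\sum_{i\in S}f_i .$$

Every value $C(S)$ lies between

$$C_R=\sum_{d\in D}\min_Pc_{Pd}-\sum_{i\in F}f_i\qquad\text{and}\qquad C_U=\sum_{d\in D}\max_Pc_{Pd}.$$

We discard the trivial case $C_U=C_R$ and scale the instance so that its *total weight* $C_U-C_R$ is 1. The *loss* of $S$ is $C_U-C(S)$. A polynomial time algorithm has *performance guarantee* $\rho$ if its output satisfies $C(S)-C_R\ge\rho(C^*-C_R)$, in expectation if the algorithm is randomized.

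We call a problem *UG-hard* if it is NP-hard provided that Khot's Unique Games Conjecture [10] holds. A proof of the conjecture has been announced in [12]. We keep it as an explicit hypothesis, and none of our algorithms depends on it.

For one level, Cornuejols, Fisher and Nemhauser [7] obtained the guarantee $1-1/e$. Ageev and Sviridenko [1] raised it to 0.828 and showed that some constant below 1 is NP-hard to reach. Bumb [5] obtained 0.47 for two levels, by passing to a satisfiability problem called MAX SAT SP and rounding a linear program. Zhang and Ye [16] obtained $1/2$ for any number of levels. We know of no better published guarantee for $k\ge2$, and of no hardness bound beyond what is inherited from one level.

From now on $k\ge2$ is fixed. In this paper we first show that for two levels the guarantee

$$C(S)-C_R\ge0.8101\,(C^*-C_R)$$

is UG-hard (Theorem 1). In this sense two levels are strictly harder than one.

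Our main result is that the family of examples behind this bound is asymptotically the worst possible when the optimal loss is small. Put

$$\varphi_k(\varepsilon)=\left(\frac{\varepsilon\ln(1/\varepsilon)}{k(k+1)}\right)^{1/k}.$$

Let $\eta>0$, and let $\varepsilon$ be small enough in terms of $k$ and $\eta$. On instances with optimal loss at most $\varepsilon$, it is UG-hard to reach loss $(1-\eta)\varphi_k(\varepsilon)$ (Theorem 2), while a randomized algorithm reaches expected loss $(1+\eta)\varphi_k(\varepsilon)$ (Theorem 3). For Bumb's problem the answer is thus $\sqrt{\varepsilon\ln(1/\varepsilon)/6}$. This is the counterpart of the tight loss $(2/\pi)\sqrt\varepsilon$ for MAX CUT [9, 11].

Lastly, there is a computable constant $\rho_k$ such that every smaller guarantee is achieved by a randomized algorithm and every larger one is UG-hard (Theorem 4). We do not determine its numerical value.

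The lower bounds use Raghavendra's theorem [13] and the uniformly positively correlated distributions of Austrin and Håstad [3], which extend the pairwise independent ones of Austrin and Mossel [4]. We construct such a distribution for a client with $m$ disjoint routes, in which a facility is open with probability about $(k+1)/m$. The algorithm exploits any solution of the relaxation that does better than this factor $k+1$.

## 2 Reductions between k-level UFLP, MAX SAT SP and constraint satisfaction

The first two reductions below are those of [1, 5], written for $k$ levels.

Call a subset of a route a *partial route*. An instance of MAX SAT SP consists of facilities with weights $f_i\ge0$ and of clauses $I_l$ with weights $w_l\ge0$, where all weights add up to 1. A clause is a nonempty family of partial routes, and $S\subseteq F$ satisfies it if $S$ contains one of them. One maximizes, over all $S\subseteq F$,

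$$\operatorname{val}(S)=\sum_{l:\ S\text{ satisfies }I_l}w_l+\sum_{i\notin S}f_i .$$

Consider an instance of the $k$-level UFLP. For each client $d$, list the routes as $P_1,P_2,\dots$ by nonincreasing profit. For every index $s$ but the last, create the clause $\{P_1,\dots,P_s\}$ with weight $c_{P_sd}-c_{P_{s+1}d}$. These weights telescope, so $\operatorname{val}(S)=C(S)-C_R$ for feasible $S$. Hence

$$\text{loss of }S=\sum_{i\in S}f_i+\sum_{l:\ S\text{ does not satisfy }I_l}w_l. \tag{1}$$

Conversely, consider an instance of MAX SAT SP. Add two facilities of cost zero to every level, and use the first ones to complete all partial routes. Clause $I_l$ becomes a client with profit $w_l$ on its completed routes and profit 0 elsewhere. The second free facilities form a route of profit 0, so $C_R=-\sum f_i$ and $C_U=\sum w_l$. All free facilities may be opened, and therefore $C^*-C_R=\max\operatorname{val}$. It is thus enough to prove lower bounds for MAX SAT SP.

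Next we define a constraint satisfaction problem $\Lambda_T$. Its variables take values in $\{0,1\}^k$, and bit $h$ of a variable represents a facility on level $h$. A constraint either asks that a given bit be 0, or is a clause with at most $T$ partial routes. Constraints have arity at most $kT$ and come in finitely many types. Every instance of $\Lambda_T$ is an instance of MAX SAT SP. Conversely, an instance of MAX SAT SP with at most $T$ partial routes per clause is an instance of $\Lambda_T$, with one variable per facility.

The *basic semidefinite relaxation* of a constraint satisfaction problem has a unit vector $b_0$ and a vector $b_{a,\sigma}$ for each variable $a$ and value $\sigma$. Each constraint also has a probability distribution on the assignments to its variables. For all variables $a,a'$ of that constraint, possibly equal, one requires

$$b_{a,\sigma}\cdot b_0=\operatorname{Prob}(a=\sigma),\qquad b_{a,\sigma}\cdot b_{a',\sigma'}=\operatorname{Prob}(a=\sigma,\ a'=\sigma').$$

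The objective is the expected weight of the satisfied constraints. Let $\gamma_T$ be the infimum, over instances of $\Lambda_T$, of the optimum divided by the value of the relaxation. Opening everything or nothing shows that the optimum is at least $1/2$, so $\gamma_T\ge1/2$.

We use two general theorems on constraint satisfaction, stated here for $\Lambda_T$.

**Fact A** (Raghavendra [13]). *Suppose some instance of $\Lambda_T$ has relaxation value at least $c$ and optimum at most $s$. Then for every $\delta>0$ it is UG-hard to distinguish instances of $\Lambda_T$ with optimum at least $c-\delta$ from those with optimum at most $s+\delta$.*

**Fact B** (Raghavendra and Steurer [14]). *For all $T$ and $\delta>0$, the problem $\Lambda_T$ has a polynomial time $(\gamma_T-\delta)$-approximation algorithm. Given $k$, $T$ and $\delta$, one can compute $\gamma_T$ to within $\delta$.*

## 3 Hard instances of MAX SAT SP

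For an integer $m$, let

$$\beta=\frac{k^2}{m+2k-2},\qquad p=\frac1m+\frac{m-1}{m}\cdot\frac\beta k .$$

Then $1/m\le p\le(k+1)/m$. Call $m\ge2$ *admissible* if $\beta\le1$ and $p^2\le1/m$. Every $m\ge(k+1)^2$ is admissible.

**Lemma 1** *Let $m$ be admissible, let $w\in(0,1)$ be rational, and let $\delta>0$. It is UG-hard to distinguish instances of MAX SAT SP with optimum at least $1-(1-w)p-\delta$ from those with optimum at most*

$$\max_{0\le q\le1}\Big\{w\big[1-(1-q^k)^m\big]+(1-w)(1-q)\Big\}+\delta. \tag{2}$$

**Proof**

We construct an instance of $\Lambda_m$ with $N$ variables, where $N$ is large. Weight $1-w$ is spread evenly over the $Nk$ constraints that ask a bit to be 0. Weight $w$ is spread evenly over all $m\times k$ arrays $(a_{jh})$ of distinct variables. The clause of an array is

$$\bigvee_{j=1}^m\ \bigwedge_{h=1}^k\ (\text{bit }h\text{ of }a_{jh}).$$

*The optimum.* Fix an assignment. Let $q_h$ be the fraction of variables whose bit $h$ is 1, and let $q$ be the average of $q_1,\dots,q_k$. The unary constraints contribute $(1-w)(1-q)$. If the entries of an array were drawn independently, its clause would hold with probability

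$$1-(1-q_1\cdots q_k)^m\le1-(1-q^k)^m .$$

Requiring distinct entries changes this probability by at most $(mk)^2/N$. So the optimum exceeds the maximum in (2) by at most $(mk)^2/N$.

*The relaxation.* Generate an $m\times k$ matrix of zeros and ones as follows. Choose a row uniformly and fill it with ones. With probability $1-\beta$, leave all other rows zero. With probability $\beta$, put a single 1 in each of the other rows, in independent uniform positions.

Each entry equals 1 with probability $p$. Two entries of the same row both equal 1 only if that row was chosen, which has probability $1/m$. Two entries of different rows both equal 1 with probability

$$\frac2m\cdot\frac\beta k+\frac{m-2}m\cdot\frac\beta{k^2}=\frac1m .$$

Thus all pairs of entries have the same joint distribution.

Use this distribution for every clause, reading the entries 0 and 1 as the values $\mathbf 0,\mathbf 1\in\{0,1\}^k$. The clause then holds with probability 1. In a unary constraint, give the variable the value $\mathbf 1$ with probability $p$ and $\mathbf 0$ otherwise. Take orthonormal vectors $b_0$, $e$ and $e_a$, one for each variable $a$, and set

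$$b_{a,\mathbf 1}=p\,b_0+\sqrt{1/m-p^2}\;e+\sqrt{p-1/m}\;e_a,\qquad b_{a,\mathbf 0}=b_0-b_{a,\mathbf 1}.$$

All other vectors are zero. We have $b_{a,\mathbf 1}\cdot b_0=\|b_{a,\mathbf 1}\|^2=p$, and $b_{a,\mathbf 1}\cdot b_{a',\mathbf 1}=1/m$ for $a\ne a'$. The remaining conditions follow by linearity. This solution has value $1-(1-w)p$, and Fact A completes the proof. ■

**Theorem 1** *A performance guarantee of $0.8101$ for the two level UFLP is UG-hard.*

**Proof**

Take $k=2$ and $m=8$. Then $\beta=0.4$ and $p=0.3$, so $m$ is admissible. Choose $w$ with $(1-w)/w=1.62$. Apart from $\delta$, the two values in Lemma 1 are $2.134\,w$ and $w\max\psi$, where

$$\psi(q)=1-(1-q^2)^8+1.62(1-q).$$

Since $\psi''(q)=16(1-q^2)^6(1-15q^2)$, the function is convex on $[0,1/\sqrt{15}]$ and concave on $[1/\sqrt{15},1]$. Direct evaluation gives

$$\psi(0.433)<1.7286,\qquad -0.0004<\psi'(0.433)<0 .$$

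On the concave part, the tangent at $0.433$ gives $\psi<1.7286+0.0004\cdot0.18<1.7287$. On the convex part the maximum is at an endpoint, and $\psi(0)=1.62$. Finally $1.7287/2.134<0.8101$, so it suffices to take $\delta$ small. ■

**Theorem 2** *For every $\eta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(k,\eta)>0$ with the following property. For every fixed $\varepsilon\in(0,\varepsilon_0)$, it is UG-hard to distinguish instances of the $k$-level UFLP with optimal loss at most $\varepsilon$ from those with optimal loss greater than $(1-\eta)\varphi_k(\varepsilon)$.*

**Proof**

Fix a rational $w\in(0,1)$ with $(1-w)^2>1-\eta$, and apply Lemma 1 with $m=\lceil(k+1)/\varepsilon\rceil$. In the first case the loss is at most $(1-w)\varepsilon+\delta$. In the second it is at least

$$\min_{0\le q\le 1}\big\{w(1-q^k)^m+(1-w)q\big\}-\delta .$$

Put $q_0=(1-w)\varphi_k(\varepsilon)$. If $q\ge q_0$, the second term is at least $(1-w)^2\varphi_k(\varepsilon)$. If $q<q_0$, the first term is at least

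$$w(1-q_0^k)^m=\varepsilon^{(1-w)^k/k+o(1)} .$$

For small $\varepsilon$ this exceeds $\varphi_k(\varepsilon)=\varepsilon^{1/k+o(1)}$. It remains to choose $\delta$ small enough in terms of $\varepsilon$. ■

**Remark**

In the instance of Lemma 1, the linear program of [5] can give every facility and every route the value $1/m$. Taking $m=\lceil1/\varepsilon\rceil$ above, we see that a fractional loss of $\varepsilon$ in that program is compatible with an optimal loss of $(\sqrt3-o(1))\varphi_2(\varepsilon)$. This is why the next section uses a stronger relaxation.

## 4 An algorithm with asymptotically optimal loss

Consider an instance of the $k$-level UFLP with optimal loss at most $\varepsilon$. The clauses produced from it in Section 2 consist of full routes. We relax the minimization of (1) using a vector $v_i$ for each facility and a vector $u_{lP}$ for each $P\in I_l$. Write

$$p_i=\|v_i\|^2,\qquad x_{lP}=\|u_{lP}\|^2,\qquad t_l=\sum_{P\in I_l}x_{lP}.$$

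The semidefinite program is

$$\min\ \sum_if_ip_i+\sum_lw_l(1-t_l)$$

subject to $p_i\le1$, $t_l\le1$ and

$$u_{lP}\cdot u_{lP'}=0\quad\text{for distinct }P,P'\in I_l, \tag{3}$$

$$v_i\cdot u_{lP}=x_{lP}\quad\text{for }i\in P\in I_l, \tag{4}$$

$$v_i\cdot v_j\ge x_{lP}\quad\text{for }i,j\in P\in I_l. \tag{5}$$

A set $S$ gives a one-dimensional solution: let $v_i$ indicate whether $i\in S$, and let $u_{lP}$ indicate one chosen open route in each satisfied clause. So the minimum is at most $\varepsilon$. By (3), (4) and Bessel's inequality,

$$\sum_{P\in I_l:\ i\in P}x_{lP}\le p_i\qquad\text{for all }i,l. \tag{6}$$

As usual, we ignore the arbitrarily small numerical errors made in solving the program and in sampling.

### The Algorithm

Fix a small $\theta\in(0,1/4)$. All asymptotic notation refers to $\varepsilon\to0$ with $k$ and $\theta$ fixed, and is uniform over instances. Put

$$\lambda=\ln\frac1\varepsilon,\quad K=(1-\theta)(k+1),\quad B=\frac{\lambda}{(1-2\theta)k},\quad A=\Big(\frac BK\Big)^{1/k},\quad H=\varepsilon^{-1/(2k)},\quad \tau^2=\frac{\lambda}{8k^3}.$$

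Solve the program. Call facility $i$ *large* if $p_i\ge\sqrt\varepsilon$ and *small* if $0<p_i<\sqrt\varepsilon$. A small facility has $p_i^{1/k}<1/H$. The output consists of all facilities opened in the following steps.

1. Open every large facility.
2. Open each small facility independently with probability $q_i=Ap_i^{1/k}$.
3. For $n=1,\dots,\lceil H\rceil$, perform an independent round as follows. Draw a standard Gaussian vector $g$, and for each small $i$ put
$$\xi_i=\exp\big(\tau\,g\cdot v_i/\|v_i\|-\tau^2/2\big).$$
Open each small $i$ with $\xi_i\le H$ independently with probability $p_i^{1/k}\xi_i/(n\lambda)$.
4. On each level that is still empty, open a cheapest facility.

For small $\varepsilon$ we have $\lambda\ge1$ and $1\le A\le B\le H$, so all probabilities are at most 1.

Step 2 is independent rounding with inflated probabilities, as in [5] and in the work of Charikar, Hajiaghayi and Karloff on label cover [6]. Step 3 is a multiplicative version of the Gaussian perturbation of a random assignment used in [3]. Its cost will be negligible, but it satisfies the clauses on which Step 2 is weakest.

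To describe these clauses, fix a clause, drop the index $l$, and ignore routes with $x_P=0$. Let

$$\pi_P=\Big(\prod_{i\in P}p_i\Big)^{1/k}.$$

By (6), $\pi_P\ge x_P$. Call $P$ *tight* if all its facilities are small and $\pi_P<Kx_P$, and *loose* otherwise. The next lemma is where the constant $k+1$ arises.

**Lemma 2** *Fix $c>0$. Let $M$ be a family of tight routes of one clause with $\sum_{P\in M}x_P\ge c$, and put $\nu_P=x_P/\sum_{P'\in M}x_{P'}$. In one round of Step 3, let $\chi_P$ indicate that $\xi_i\le H$ for all $i\in P$, and let*

$$V=\Big(\sum_{P\in M}\nu_P\,\chi_P\prod_{i\in P}\xi_i\Big)^{1/k}.$$

*Then $0\le V\le H$. If $\varepsilon$ is small enough in terms of $k,\theta,c$, then $\mathrm E\,V\ge\lambda^3$.*

**Proof**

The first claim is immediate. By (3), the vectors $\hat u_P=u_P/\sqrt{x_P}$ are orthonormal. Write

$$z_P=\sum_{i\in P}\frac{v_i}{\sqrt{p_i}}=s_P\hat u_P+r_P,\qquad r_P\perp\hat u_P .$$

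Then $s_P^2+\|r_P\|^2=\|z_P\|^2\le k^2$. Constraints (4) and (5), the inequality of the arithmetic and geometric means, and tightness give

$$s_P=\sum_{i\in P}\sqrt{\frac{x_P}{p_i}}\ge k\sqrt{\frac{x_P}{\pi_P}}\ge\frac k{\sqrt K},$$

$$\|z_P\|^2\ge k+\sum_{i,j\in P,\ i\ne j}\frac{x_P}{\sqrt{p_ip_j}}\ge k+\frac{k(k-1)}K .$$

Consequently

$$\|z_P\|^2+(k-1)s_P^2-k^2\ \ge\ k(k-1)\Big(\frac{k+1}K-1\Big)\ \ge\ k(k-1)\theta. \tag{7}$$

Factor $\prod_{i\in P}\xi_i=X_PY_P$, where

$$X_P=\exp\big(\tau s_P\,g\cdot\hat u_P-\tau^2s_P^2/2\big),\qquad Y_P=\exp\big(\tau\,g\cdot r_P+\tau^2(s_P^2-k)/2\big).$$

The variables $X_P$ are mutually independent and have mean 1. For each $P$, the variables $X_P$ and $Y_P$ are independent. Using $\mathrm E\,e^{g\cdot y}=e^{\|y\|^2/2}$ and (7), we get

$$\mathrm E\big[X_PY_P^{1/k}\big]=\exp\Big(\frac{\tau^2}{2k^2}\big[\|z_P\|^2+(k-1)s_P^2-k^2\big]\Big)\ge e^{\theta\tau^2/4}, \tag{8}$$

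$$\mathrm E\big[X_P^2Y_P^{2/k}\big]=\exp\Big(\tau^2\Big[s_P^2+\frac{2\|r_P\|^2}{k^2}+\frac{s_P^2-k}k\Big]\Big)\le e^{2k^2\tau^2}=\varepsilon^{-1/(4k)}. \tag{9}$$

Let $Z=\sum_{P\in M}\nu_PX_P$, which has mean 1. Each $\nu_P$ is at most $\sqrt\varepsilon/c$, and $\mathrm E\,X_P^2\le e^{k^2\tau^2}=\varepsilon^{-1/(8k)}$. Chebyshev's inequality gives

$$\operatorname{Prob}(Z>2)\le\varepsilon^{1/2-1/(8k)}/c .$$

Since $\mathrm E\,\xi_i=1$, Markov's inequality gives $\operatorname{Prob}(\chi_P=0)\le k/H$. Thus the event that $Z>2$ or $\chi_P=0$ has probability $O(\varepsilon^{1/(2k)})$. By (9) and the Cauchy–Schwarz inequality, it contributes only $O(\varepsilon^{1/(8k)})$ to the expectation in (8).

Finally, Hölder's inequality gives

$$\sum_{P\in M}\nu_P\chi_PX_PY_P^{1/k}\le V\,Z^{1-1/k}.$$

We take expectations over the event $Z\le2$ and obtain

$$2\,\mathrm E\,V\ge e^{\theta\tau^2/4}-o(1)=\varepsilon^{-\theta/(32k^3)}-o(1).$$

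For small $\varepsilon$ the right side exceeds $2\lambda^3$. ■

**Theorem 3** *For every $\eta>0$ there are $\theta$ and $\varepsilon_0>0$, depending only on $k$ and $\eta$, with the following property. Given $\varepsilon\in(0,\varepsilon_0)$ and an instance of the $k$-level UFLP with optimal loss at most $\varepsilon$, the algorithm returns a feasible set of expected loss at most $(1+\eta)\varphi_k(\varepsilon)$. It runs in time polynomial in the input size and $1/\varepsilon$.*

**Proof**

Feasibility and the running time are clear. We begin with the opening costs. Since $\sum f_i\le1$ and $\sum f_ip_i\le\varepsilon$, Hölder's inequality gives $\sum f_ip_i^{1/k}\le\varepsilon^{1/k}$. Step 1 costs at most $\sqrt\varepsilon$. In expectation, Step 2 costs at most $A\varepsilon^{1/k}$, and Step 3 costs at most

$$\varepsilon^{1/k}\sum_{n\le\lceil H\rceil}\frac1{n\lambda}=O(\varepsilon^{1/k}).$$

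Step 4 costs no more than the facilities of an optimal solution, hence at most $\varepsilon$.

The clauses with $t_l<1-\theta$ have total weight at most $\varepsilon/\theta$. We show that any other clause remains unsatisfied with probability $O(\varepsilon^{1/k})$. Such a clause falls under one of two cases.

*Case 1. The loose routes satisfy $\sum x_P\ge1-2\theta$.*

We may assume that every route contains a small facility, since otherwise Step 1 satisfies the clause. Let $q_P$ be the product of $q_i$ over the small $i\in P$.

Every loose route has $q_P\ge Bx_P$. Indeed, if all its facilities are small, then $q_P=A^k\pi_P\ge Bx_P$. Otherwise it has between 1 and $k-1$ small facilities, each with $x_P\le p_i<\sqrt\varepsilon$, and so

$$q_P\ge x_P^{(k-1)/k}\ge Hx_P\ge Bx_P .$$

For the analysis only, give each loose route an independent coin that succeeds with probability $Bx_P/q_P$. Let $G_P$ be the event that this coin succeeds and Step 2 opens all small facilities of $P$. Then $\operatorname{Prob}(G_P)=Bx_P$, and $G_P$ implies that the clause is satisfied. Janson's inequality [2] states that

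$$\operatorname{Prob}(\text{no }G_P\text{ occurs})\le e^{-\mu+\Delta/2}.$$

Here $\mu=\sum_P\operatorname{Prob}(G_P)\ge\lambda/k$, and $\Delta$ is the sum of $\operatorname{Prob}(G_P\cap G_{P'})$ over ordered pairs of distinct loose routes that share a small facility.

For such a pair, let $J$ be the set of shared small facilities, and let $i\in J$ have the least $p_i$. Since $|J|\le k-1$,

$$\operatorname{Prob}(G_P\cap G_{P'})=\frac{B^2x_Px_{P'}}{\prod_{j\in J}q_j}\le B^2x_Px_{P'}\,p_i^{-(k-1)/k}.$$

Summing and using (6), we get

$$\Delta\le B^2\sum_{i\text{ small}}p_i^{-(k-1)/k}\Big(\sum_{P\ni i}x_P\Big)^2\le B^2\sum_{i\text{ small}}p_i^{1/k}\sum_{P\ni i}x_P\le\frac{kB^2}H=o(1).$$

So the clause remains unsatisfied with probability at most $(1+o(1))\varepsilon^{1/k}$.

*Case 2. The tight routes satisfy $\sum x_P\ge\theta$.*

For a tight route, the $k$ ratios $p_i/x_P$ are at least 1 and their product is less than $K^k$. Hence $x_P>p_i/K^k$ for all $i\in P$. By (6), each facility lies on fewer than $K^k$ tight routes.

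Repeatedly select a remaining tight route with the largest $x_P$ and delete all routes that meet it. This yields a family $M$ of pairwise disjoint tight routes with

$$\sum_{P\in M}x_P\ge c,\qquad c=\frac{\theta}{kK^k}.$$

Let $V$ be as in Lemma 2. Given $g$, round $n$ opens the routes of $M$ independently, because they are disjoint. Their probabilities add up to

$$\frac1{(n\lambda)^k}\sum_{P\in M}\pi_P\chi_P\prod_{i\in P}\xi_i\ \ge\ c\Big(\frac V{n\lambda}\Big)^k .$$

So round $n$ satisfies the clause with probability at least $(1-e^{-c})\operatorname{Prob}(V\ge n\lambda)$. The distribution of $V$ is the same in all rounds, and $V\le H$. Therefore

$$\sum_{n=1}^{\lceil H\rceil}\operatorname{Prob}(V\ge n\lambda)=\mathrm E\lfloor V/\lambda\rfloor\ge\lambda^2-1 .$$

The rounds are independent, so they all fail with probability at most $\exp(-(1-e^{-c})(\lambda^2-1))$. For small $\varepsilon$ this is at most $\varepsilon$.

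Together with (1), the two cases bound the expected loss by

$$A\varepsilon^{1/k}+O(\varepsilon^{1/k})=\Big(\big[(1-\theta)(1-2\theta)\big]^{-1/k}+o(1)\Big)\varphi_k(\varepsilon).$$

We choose first $\theta$ and then $\varepsilon_0$ small enough. ■

## 5 The best performance guarantee for k-level UFLP

Facts A and B do not by themselves determine the best guarantee, since the clauses of MAX SAT SP have unbounded size. We shorten the clauses by replacing sunflowers with their cores, a device due to Razborov [15].

A *sunflower* with $r$ petals is a family of $r$ sets whose pairwise intersections all equal one set, its core. By the lemma of Erdős and Rado [8], any family of more than $k!\,r^k$ sets of a common size $j\le k$ contains one. Their proof finds it in polynomial time.

**Lemma 3** *For every rational $\delta\in(0,1)$ there is a computable $T=T(k,\delta)$ with the following property. Any clause $I$ can be turned in polynomial time into a clause $I'$ with at most $T$ members, each a subset of a member of $I$, such that:*

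*(i) every set that satisfies $I$ also satisfies $I'$;*

*(ii) if $S$ satisfies $I'$, and $R$ contains each facility independently with probability $\delta$, then $S\cup R$ satisfies $I$ with probability at least $1-\delta$.*

**Proof**

Choose $r\ge2$ with $(1-(\delta/k)^k)^r\le\delta/k$. While the clause has more than $k!\,r^k$ members of one size, replace a sunflower with $r$ petals among them by its core. Each step shrinks the clause and preserves (i). At the end at most $T=(k+1)!\,r^k$ members remain.

Let $R_1,\dots,R_k$ be independent sets, each containing every facility independently with probability $\delta/k$. We claim that for every set $Q$ that is ever a member of the clause, $Q\cup R_1\cup\dots\cup R_{k-|Q|}$ satisfies $I$ with probability at least $1-(k-|Q|)\delta/k$.

This is clear for $Q\in I$. Suppose $Q$ is the core of a sunflower whose members have size $j>|Q|$ and obey the claim. With probability at least $1-\delta/k$, the set $Q\cup R_{k-|Q|}$ contains one of these members. The sets $R_1,\dots,R_{k-j}$ are independent of $R_{k-|Q|}$, so the claim for that member gives the claim for $Q$.

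Since $R$ can be coupled so as to contain $R_1\cup\dots\cup R_k$, statement (ii) follows. ■

**Theorem 4** *Let $\rho_k=\inf_T\gamma_T$. For the $k$-level UFLP, every performance guarantee below $\rho_k$ is achieved by a randomized polynomial time algorithm, and every guarantee above $\rho_k$ is UG-hard. The number $\rho_k$ can be computed to any accuracy, and $1/2\le\rho_2<0.8101$.*

**Proof**

Hardness follows from Fact A and Section 2. The bounds on $\rho_2$ follow from $\gamma_T\ge1/2$ and from the instance used for Theorem 1.

Fix $\delta$, let $T=T(k,\delta)$, and apply Lemma 3 to every clause of an instance of MAX SAT SP. The result is an instance of $\Lambda_T$ whose objective $\operatorname{val}'$ satisfies, for all $S$,

$$\operatorname{val}'(S)\ge\operatorname{val}(S),\qquad \mathrm E\operatorname{val}(S\cup R)\ge(1-\delta)\operatorname{val}'(S). \tag{10}$$

Running the algorithm of Fact B and adding $R$ therefore gives the ratio $(1-\delta)(\rho_k-\delta)$ for MAX SAT SP.

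To obtain a feasible solution of the UFLP, do this once for each route $P$. Set the weights of the facilities of $P$ to zero, run the algorithm, and add $P$ to its output. Return the best set found. The original value of each output is at least its modified value before $P$ was added. When $P$ lies in an optimal solution, the modified optimum is at least $C^*-C_R$. So the ratio is preserved.

Finally, apply Lemma 3 to an instance of any $\Lambda_{T'}$. The value of the basic relaxation does not decrease, by (i), since we can keep the vectors and take marginals of the distributions. With (10) this gives $\gamma_{T'}\ge(1-\delta)\gamma_T$. Hence

$$(1-\delta)\gamma_T\le\rho_k\le\gamma_T,$$

and Fact B shows that $\rho_k$ is computable. ■
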